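# Curvature vs. Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatami, Hosseini and Lovett showed that an $N\times N$ matrix of sign-rank 3 can have polynomially small discrepancy, whereas sign-rank 2 gives nothing harder than Greater-Than. We ask which polynomial inequalities fall on which side, and whether any falls in between. We answer this for every semialgebraic relation, in terms of an integer $d$ that is read off from the curvature of its boundary.

For inputs off the boundary, the worst-case randomized communication complexity is $O(1)$, $\Theta(\log\log N)$ or $\Theta(\log N)$, according as $d\le1$, $d=2$ or $d\ge3$. The least discrepancy is either $(\log N)^{-O(1)}$ or $O(N^{-1/4})$, and the exponent $1/4$ is sharp.

Conversely, for $d\ge 3$ the discrepancy is always at least $N^{-1/2+1/(4d-6)-o(1)}$, whatever the number of variables and the degrees. Here $4d-6$ cannot be replaced by anything below $2d-2$.

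## 1 Introduction

The *discrepancy* of a matrix $A$ with entries $\pm1$ is

$$\mathrm{Disc}(A)=\min_\nu\max_{S,T}\Big|\sum_{x\in S,\,y\in T}\nu(x,y)A_{x,y}\Big|,$$

where $\nu$ ranges over probability distributions on the entries. Its *sign-rank* is the least rank of a real matrix with the same signs. We write $R(A)$ for its bounded-error randomized communication complexity, and recall that $R(A)\ge\log(1/\mathrm{Disc}(A))-O(1)$.

Hatami, Hosseini and Lovett [18] located a threshold between sign-ranks 2 and 3. An $N\times N$ matrix of sign-rank 2 is assembled from copies of Greater-Than and has discrepancy $(\log N)^{-O(1)}$. The inequality $z>x_1y_1+x_2y_2$, of sign-rank 3, produces matrices of discrepancy $O(N^{-1/8}\log N)$. This describes the worst inequality of a given sign-rank, and leaves open how a *given* inequality behaves.

**Problem 1.1.** Which polynomial inequalities between Alice's numbers and Bob's numbers behave like Greater-Than, and which behave like an inner product in dimension 3? Is there anything in between?

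Fix a semialgebraic set $\Omega\subseteq\mathbb R^a\times\mathbb R^b$, that is, a boolean combination of polynomial inequalities. Take points $x_1,\dots,x_N\in\mathbb R^a$ and $y_1,\dots,y_N\in\mathbb R^b$ with no pair $(x_i,y_j)$ on the boundary of $\Omega$. The matrix with entry $1$ if $(x_i,y_j)\in\Omega$, and $-1$ otherwise, is an *$\Omega$-matrix*. Avoiding the boundary corresponds to the exclusion of zero entries in the definition of sign-rank.

Let $\mathrm{Disc}_\Omega(N)$ be the least discrepancy of such a matrix, and $R_\Omega(N)$ the largest value of $R$. Four examples will accompany us.

- **Resultant:** the players hold monic polynomials of fixed degrees and ask whether the resultant is positive.
- **Unit disks:** they hold points of the plane and ask whether the distance is less than 1.
- **Graphs:** they hold polynomials $\phi,\psi$ of degree 100 and ask whether $\phi>\psi$ on $[0,1]$.
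- **Skew lines:** they hold $2\times2$ matrices and ask whether $\det(x-y)>0$. If $x$ encodes the line $\{(z,x\binom1z):z\in\mathbb R\}$ in $\mathbb R^3$, this is the handedness of a pair of skew lines.

**Definition 1.2.** Fix irreducible, pairwise non-proportional real polynomials whose signs determine membership in $\Omega$. A *wall point* is a point where exactly one of them, say $P$, vanishes, where $\nabla P\ne0$, and where membership in $\Omega$ differs on the two sides of $\{P=0\}$. The *tangent rank* of $\Omega$ is the largest rank, at a wall point, of

$$M_P=\begin{pmatrix}0&P_y^{T}\\ P_x&P_{xy}\end{pmatrix}.$$

Here $P_x,P_y$ are the two gradients and $P_{xy}$ is the matrix of mixed second derivatives. If there is no wall point, the tangent rank is 0.

The inequality $\langle x,y\rangle>0$ in dimension $d\ge2$ has tangent rank $d$. In general, fix a typical boundary point of $\{x:(x,y)\in\Omega\}$ and vary $y$ so that the point stays on the boundary. Tangent rank $d\ge2$ means that the normal can be turned in at most $d-2$ independent directions, and somewhere in exactly that many.

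**Theorem 1.3 (Main Theorem).** *Let $\Omega$ have tangent rank $d$.*

1. *If $d\le1$, then $\mathrm{Disc}_\Omega(N)=\Theta(1)$ and $R_\Omega(N)=O(1)$.*
2. *If $d=2$, then $\mathrm{Disc}_\Omega(N)=(\log N)^{-\Theta(1)}$ and $R_\Omega(N)=\Theta(\log\log N)$.*
3. *If $d\ge3$, then $\mathrm{Disc}_\Omega(N)=O(N^{-1/4})$ and $R_\Omega(N)=\Theta(\log N)$. If $d\ge4$, then $\mathrm{Disc}_\Omega(N)=O(N^{-1/3})$.*

No matrix has discrepancy of order below $N^{-1/2}$. Tangent rank also controls how close a relation comes to that limit.

**Theorem 1.4.** *If $\Omega$ has tangent rank $d\ge3$, then*

$$N^{-\frac12+\frac1{4d-6}-o(1)}\ \le\ \mathrm{Disc}_\Omega(N)\ \le\ O\big(N^{-\frac12+\frac{c}{\log d}}\big),$$

*where $c$ is an absolute constant. For every $d\ge3$, some relation of tangent rank $d$ has $\mathrm{Disc}_\Omega(N)=O(N^{-\frac12+\frac1{2d-2}})$.*

Together with the technical version in Section 1.5, these theorems give the following for our examples. In particular, both exponents in Theorem 1.3 are sharp.

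| Relation | Tangent rank | $\mathrm{Disc}_\Omega(N)$ |
|---|---|---|
| Resultant | 2 | $(\log N)^{-\Theta(1)}$ |
| Unit disks | 3 | $N^{-1/4+o(1)}$ |
| Graphs | 3 | between $N^{-1/3-o(1)}$ and $O(N^{-1/4})$ |
| Skew lines | 4 | $N^{-1/3+o(1)}$ |

We do not determine the exponent of every relation. In particular, we leave open whether tangent rank 3 always gives $1/4$.

### 1.1 Connections to learning theory

Discrepancy agrees, up to a constant factor, with the largest margin of a realization by points and half-spaces [19]. So a semialgebraic concept class has inverse polylogarithmic margin on all samples avoiding the boundary exactly when $d\le2$. The following statement shows that half-planes are the only obstruction.

**Theorem 1.5.** *If $\Omega$ has tangent rank $d\ge2$, then every matrix of sign-rank at most $d$ becomes an $\Omega$-matrix after some rows and columns are negated.*

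### 1.2 Connections to communication complexity

For inputs written in binary, the boundary need not be excluded.

**Corollary 1.6.** *Let $P$ be an integer polynomial, and let $\{P>0\}$ have tangent rank $d$. Suppose the players' coordinates are fractions with $n$-bit numerators and denominators. Deciding whether $P(x,y)>0$ has randomized complexity $O(\log n)$ if $d\le2$, and $\Theta(n)$ otherwise.*

For the upper bound, the players clear denominators and test $P(x,y)=0$ modulo a random prime of $O(\log n)$ bits. A small generic perturbation of the $2^{O(n)}$ inputs preserves all nonzero signs and gives an $\Omega$-matrix, to which Theorem 1.3 applies. The lower bound is Remark 4.3.

### 1.3 Implications regarding geometric discrepancy

The red-blue discrepancy of $N$ points is polylogarithmic for boxes and polynomial for half-spaces. This contrast is an instance of a general gap.

**Corollary 1.7.** *For an $N$-point set $X\subset\mathbb R^a$, consider the sets $\{x\in X:(x,y)\in\Omega\}$, where $X\times\{y\}$ avoids the boundary. The worst red-blue discrepancy of such a system is at most $(\log N)^{O(1)}$ if $d\le2$. It is at least a constant times $N^{1/2-1/(2d-2)}$ if $d\ge3$.*

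There are $N^{O(1)}$ such sets, so their discrepancy is $O(\sqrt{\log N})$ times the factorization norm $\gamma_2$ of the incidence matrix [20]. We bound that norm in Section 3. The second claim follows from Lemma 4.1 and the lower bound for half-spaces in $\mathbb R^{d-1}$ [4, 11], since the trace of any half-space is a set of the form in that lemma or the complement of one.

Excluding the boundary is essential here, because exact point-line incidences have exponent $1/6$ [10]. See [2, 15] for recent work on incidence relations.

### 1.4 Related work

After [18], Ahmed, Cheung, Hatami and Sareen [3] proved hardness for one further inequality, half-plane membership on a square grid. We know of no earlier classification.

The closest work is by Parcet, de la Salle and Tablate [24]. They consider a domain near a transverse boundary point. Its indicator is locally a bounded Schur multiplier on the Schatten class $S_p$, for $1<p<\infty$ and $p\ne2$, exactly when a curvature vanishes, and then the domain is locally of the form $f(x)>g(y)$. Their condition is the local form of our $d\le2$. Our results are global and quantitative, concern discrepancy, and also limit the curved case. Basit et al. [6] prove a dichotomy of similar spirit for Zarankiewicz's problem, for entire o-minimal structures.

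The best general lower bound on $\mathrm{Disc}_\Omega(N)$ that we know of is $N^{-1/2+1/(2\min(a,b))-o(1)}$, which follows from spanning trees of low crossing number [12]. It degrades with the number of variables. Its exponent is $50/101$ for Graphs and $3/8$ for Skew lines, where we obtain $1/3$ in both cases.

Several of our tools are borrowed. The matrix $M_P$ defines the rotational curvature of Phong and Stein [25], and the rescaling in Lemma 4.1 is standard in that subject. Ranks of mixed Hessians also give lower bounds for protocols that exchange real numbers [1, 7, 16]. Lifting tangent plane curves to intersecting space curves is an idea of Ellenberg, Solymosi and Zahl [13]. We use Guth's partitioning theorem [17] in several levels, in the manner of Matoušek and Patáková [21].

### 1.5 Proof overview

**Step 1: finding an inner product.** Near a wall point we magnify the normal directions by $\epsilon^{-2}$ and the other directions by $\epsilon^{-1}$. The inequality converges to $s-t+\langle u,v\rangle>0$ with $u,v\in\mathbb R^{d-2}$. As in [18], Fourier analysis then bounds the discrepancy.

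**Step 2: finding a short witness for the boundary.** In the Graphs example, the curved part of the boundary consists of pairs of tangent graphs. The three numbers $(\theta,\phi(\theta),\phi'(\theta))$ at the tangency form a witness that each player can check alone. We show that witnesses exist for every relation.

Call one of the polynomials in Definition 1.2 a *mixed wall* if it has a wall point and involves both $x$ and $y$. A *witness map of type $(i,j)$* for a mixed wall $P$ is a rational map $\tau$ into $\mathbb R^{i+j+1}$ with the following properties. It is defined on a set $W=\{P=0,\ G\ne0\}$, where $G$ is a polynomial not divisible by $P$. Everywhere on $W$ we have $\nabla P\neq0$ and, for differentials taken along $W$,

$$\operatorname{rank}\mathrm d\tau=i+j+1,\qquad\operatorname{rank}\mathrm d(x,\tau)\le a+i,\qquad\operatorname{rank}\mathrm d(y,\tau)\le b+j.$$

Its *dimension* is $i+j+1$. The map $\tau=x$ is a witness map of type $(0,a-1)$. For Skew lines, the intersection point is one of type $(1,1)$.

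**Theorem 1.8 (Technical version).** *Let $\Omega$ have tangent rank $d\geq 2$.*

*(a) Every mixed wall has a witness map of type $(r,r)$ for some $r\le d-2$.*

*(b) If every mixed wall has a witness map of dimension at most $\kappa$, then $\mathrm{Disc}_\Omega(N)\ge N^{-\frac12+\frac1{2\kappa}-o(1)}$.*

Taking $\kappa=2d-3$ gives the lower bound in Theorem 1.4.

**Step 3: partitioning the witnesses.** Suppose the two players' possible witnesses lie in disjoint simple regions. Then their inputs can move without crossing the boundary, and the matrix is trivial. We separate the witnesses by binary search when $d=2$, and by polynomial partitioning in general.

**Paper organization.** Section 2 collects preliminaries. Section 3 treats $d\le2$. Section 4 constructs the matrices of small discrepancy. Section 5 proves Theorem 1.8.

## 2 Preliminaries

**Notation.** Implicit constants may depend on $\Omega$. We write $f\lesssim g$ for $f=O(g)$, and $e(z)=e^{2\pi iz}$.

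**The factorization norm.** The norm $\gamma_2(B)$ is the least value of $\max_x\|u_x\|\cdot\max_y\|v_y\|$ over all factorizations $B_{x,y}=\langle u_x,v_y\rangle$. We use three facts.

- **(G1)** If $A_{x,y}B_{x,y}\ge1$ for all $x,y$, then $\mathrm{Disc}(A)\ge1/(8\gamma_2(B))$ [19].
- **(G2)** Suppose $B$ has entries in $[-1,1]$. If it has at most $q$ nonzero entries per row, or at most $q$ distinct rows, then $\gamma_2(B)\le\sqrt q$.
- **(G3)** Suppose $B_\sigma$ is supported on $X_\sigma\times Y_\sigma$. If each row is in at most $\mu$ sets $X_\sigma$ and each column in at most $\mu'$ sets $Y_\sigma$, then $\gamma_2(\sum_\sigma B_\sigma)\le\sqrt{\mu\mu'}\max_\sigma\gamma_2(B_\sigma)$.

For (G2), use standard basis vectors on one side. For (G3), concatenate balanced factorizations.

**Semialgebraic sets.** We use standard facts from [8]. A set has *bounded complexity* if it is defined by boundedly many polynomials of bounded degree. Fixed first-order constructions preserve bounded complexity and the field of definition. A set of bounded complexity has boundedly many connected components, each of bounded complexity. The common real zeros of two coprime polynomials have codimension at least 2. Removing such a set from a connected open set leaves it connected.

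**Generic points.** A point of $\mathbb R^a$ is *generic* over a subfield $F'\subset\mathbb R$ if its coordinates are algebraically independent over $F'$. It then lies in no set of dimension less than $a$ defined over $F'$. Hence it is interior to any set defined over $F'$ that contains it.

Let $F$ be the field generated by the coefficients defining $\Omega$ and the chosen witness maps. An $\Omega$-matrix is unchanged by small perturbations of its points. In Sections 3 and 5 we therefore assume that all coordinates of the row points $X$ and column points $Y$ are jointly algebraically independent over $F$.

If $F'$ is generated over $F$ by $q$ numbers, then *at most $q$ of these points fail to be generic over $F'$*. Indeed, each such point lowers the total transcendence degree by at least one.

**Walls.** Let $P$ be a mixed wall. A polynomial not divisible by $P$ vanishes only on a subset of $\{P=0\}$ of dimension at most $a+b-2$. So on a dense set of wall points of $P$, both $P_x$ and $P_y$ are nonzero and $M_P$ has its maximal rank. Call these points *regular*. At a regular point, row and column operations give

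$$\operatorname{rank}M_P=2+\operatorname{rank}\big(P_{xy}\text{ as a bilinear form on }P_x^\perp\times P_y^\perp\big).\tag{2.1}$$

A polynomial in $x$ alone or $y$ alone contributes rank at most 1. Thus $d\le1$ exactly when there is no mixed wall.

**Claim 2.1.** *Let $Z$ be the union of the zero sets of the polynomials defining $\Omega$. If a connected open set $O$ contains no wall point, then membership in $\Omega$ is constant on $O\setminus Z$.*

*Proof.* Remove the points where two of the polynomials vanish, or where one vanishes together with its gradient. What remains of $O$ is connected. Each remaining point has a neighborhood on which membership is constant off $Z$. ∎

**Polynomial partitioning.**

**Theorem 2.2** (Guth [17]; Barone and Basu [5]). *Let $\Gamma$ be a finite list of semialgebraic subsets of $\mathbb R^h$ of dimension at most $j$ and complexity at most $C$. For every integer $D\ge1$ there is a nonzero polynomial $g$ of degree at most $D$ such that each component of $\{g\ne0\}$ meets at most $K|\Gamma|D^{j-h}$ members of $\Gamma$. Any set of dimension at most $i$ and complexity at most $C$ meets at most $KD^i$ of the components. Here $K$ depends only on $h$ and $C$.*

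The sources treat varieties. The version above follows because each of our sets lies in a variety of the same dimension and bounded complexity. Repeated members can be made distinct by adding a point to each.

## 3 Tangent rank 1 and 2

Fix a witness map for each mixed wall $P$, and define the sets of possible witnesses

$$\Lambda_P(x)=\{\tau(x,y):(x,y)\in W\},\qquad\Lambda_P'(y)=\{\tau(x,y):(x,y)\in W\}.$$

The next two lemmas hold for every tangent rank and will be used again in Section 5.

**Lemma 3.1.** *Let $\tau$ have type $(i,j)$. Let $S\subseteq\mathbb R^{i+j+1}$ be semialgebraic, of codimension at least $c$, and defined over $F'\supseteq F$. If $x$ is generic over $F'$, then $\dim(\Lambda_P(x)\cap S)\le i-c$. Likewise $\dim(\Lambda'_P(y)\cap S)\le j-c$ for $y$ generic over $F'$. A negative bound means that the set is empty.*

*Proof.* Put $h=i+j+1$. Each fiber of $\tau$ is a manifold on which the projection to $x$ has rank at most $a+i-h$. So for each $t$, the set $\{x:t\in\Lambda_P(x)\}$ has dimension at most $a+i-h$. Hence $\{(x,t):t\in\Lambda_P(x)\cap S\}$ has dimension at most $a+i-c$. The points $x$ violating the claim therefore form a set of dimension less than $a$, which is defined over $F'$. The argument for $y$ is symmetric. ∎

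**Lemma 3.2.** *For each mixed wall $P$, let $S_P$ be a semialgebraic set of bounded complexity. Consider the rows $x\in X$ with $\Lambda_P(x)\subseteq S_P$ for all $P$, and the columns $y\in Y$ with $\Lambda'_P(y)\cap S_P=\emptyset$ for all $P$. This submatrix has boundedly many distinct rows.*

*Proof.* Let $U\subseteq\mathbb R^a$ consist of all points that satisfy the row condition and at which no defining polynomial in $x$ alone vanishes. Define $V\subseteq\mathbb R^b$ similarly. Both sets have bounded complexity, so their interiors have boundedly many components.

Let $U_0$ and $V_0$ be such components. A wall point in $U_0\times V_0$ would belong to a mixed wall $P$. There would then be a nearby point $(x,y)\in W\cap(U_0\times V_0)$, and $\tau(x,y)$ would lie both inside and outside $S_P$. So there is no wall point. Since $X\times Y$ avoids $Z$, Claim 2.1 shows that the matrix is constant on $U_0\times V_0$.

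All but boundedly many rows and columns are generic over the coefficients of the sets $S_P$, and hence lie in these interiors. The lemma follows. ∎

If $d\le1$ there is no mixed wall, and Lemma 3.2 says that the whole matrix has $O(1)$ distinct rows. This proves part 1 of Theorem 1.3.

Now let $d=2$. By Theorem 1.8(a), whose proof is deferred to Section 5.1, we may take all witness maps of type $(0,0)$. Put $\Lambda(x)=\bigcup_P\Lambda_P(x)$ and $\Lambda'(y)=\bigcup_P\Lambda'_P(y)$. By Lemma 3.1 with $S=\mathbb R$, these are finite sets of reals, and so have size at most some constant $m$. By the same lemma with $S=\Lambda'(y)$ and $F'=F(y)$, they are disjoint for all $x\in X$ and $y\in Y$.

Label the at most $2mN$ reals that occur, in increasing order, by strings of $\ell=O(\log N)$ bits. Whenever both $w0$ and $w1$ are prefixes of labels, fix a real $\theta_w$ strictly between the reals labeled $w0\cdots$ and those labeled $w1\cdots$. The protocol has three steps.

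1. For every $p,q$, the players find the longest common prefix $w_{pq}$ of Alice's $p$-th label and Bob's $q$-th label. This takes $O(\log\ell)$ bits with total error $1/3$ [14, 23].
2. The numbers $\theta_{w_{pq}}$ cut the line into at most $m^2+1$ intervals, none of which meets both $\Lambda(x)$ and $\Lambda'(y)$. Alice announces which intervals meet $\Lambda(x)$. Let $S$ be their union.
3. The input lies in the submatrix of Lemma 3.2 with all $S_P=S$. Alice says which of its $O(1)$ distinct rows is hers, and Bob outputs the entry.

Thus $R_\Omega(N)=O(\log\log N)$ and $\mathrm{Disc}_\Omega(N)\ge(\log N)^{-O(1)}$. By Lemma 4.1 below with $r=0$, Greater-Than is an $\Omega$-matrix. Its discrepancy is $O(1/\sqrt{\log N})$ [9], which completes part 2.

For Corollary 1.7 we also need $\gamma_2(A)\le(\log N)^{O(1)}$. Let the *record* of an input consist of the sizes of $\Lambda(x)$ and $\Lambda'(y)$, the length of each $w_{pq}$, the bit following it in Alice's label, and the messages of steps 2 and 3. There are $\ell^{O(1)}$ records.

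The inputs with a given record and given prefixes form a monochromatic rectangle. Once the record is fixed, either player's input determines the prefixes, so these rectangles have disjoint rows and disjoint columns. By (G3), each record contributes at most 1 to $\gamma_2(A)$.

## 4 Tangent rank 3 vs. discrepancy

**Lemma 4.1.** *Suppose $d\ge r+2$, where $r\ge0$. Let $s_i,t_j\in\mathbb R$ and $u_i,v_j\in\mathbb R^r$. If the numbers $s_i-t_j+\langle u_i,v_j\rangle$ are all nonzero, their signs form an $\Omega$-matrix.*

*Proof.* Translate a regular wall point of rank $d$ to the origin. Replacing $P$ by $-P$ if necessary, $\Omega$ agrees near the origin with $\{P>0\}$, apart from points of $\{P=0\}$.

The rank of $M_P$ is invariant under separate smooth changes of coordinates in $x$ and in $y$. Since $P_x,P_y\ne0$, we can choose local coordinates with $P(x,0)=x_1$ and $P(0,y)=-y_1$. Then

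$$P(x,y)=x_1-y_1+x^THy+O\big((|x|+|y|)^3\big).$$

Let $H'$ be $H$ without its first row and column. By (2.1) it has rank at least $r$, so there are matrices $L,L'$ with $L^TH'L'=I_r$. At $x=(\epsilon^2s,\epsilon Lu)$ and $y=(\epsilon^2t,\epsilon L'v)$ we get

$$P(x,y)=\epsilon^2\big(s-t+\langle u,v\rangle\big)+O(\epsilon^3).\tag{4.1}$$

Take $\epsilon$ small enough. ∎

*Proof of Theorem 1.5.* Write the matrix as $\operatorname{sign}\langle p,q\rangle$ with $p,q\in\mathbb R^d$. Perturb the vectors so that all $p_1$ and $q_2$ are nonzero. Dividing by $p_1q_2$ negates some rows and columns, and gives

$$\frac{p_2}{p_1}+\frac{q_1}{q_2}+\sum_{h\ge3}\frac{p_h}{p_1}\cdot\frac{q_h}{q_2}.$$

This has the form required in Lemma 4.1. ∎

For $m\ge1$ let

$$\psi(z)=(-1)^m\frac{\mathrm d^m}{\mathrm dz^m}e^{-\pi z^2}=H_m(z)e^{-\pi z^2}.$$

The rescaled Hermite polynomial $H_m$ has degree $m$ and $m$ simple real roots, and $H_1(z)=2\pi z$. The next lemma is proved in Section 4.1.

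**Lemma 4.2.** *Let $1\le r\le2m$. The relation $\Omega_{r,m}=\{H_m(s-t+\langle u,v\rangle)>0\}$, with $u,v\in\mathbb R^r$, satisfies $\mathrm{Disc}_{\Omega_{r,m}}(N)\lesssim N^{-r/(2r+2)}$.*

Taking $m=1$ and $r=1$ or $2$, and applying Lemma 4.1, proves part 3 of Theorem 1.3.

The walls of $\Omega_{r,m}$ are level sets of $s-t+\langle u,v\rangle$, so its tangent rank is $r+2$ by (2.1). Taking $r=m=d-2$ proves the last sentence of Theorem 1.4.

Finally, $\Omega_{2m,m}$ is defined by a polynomial of degree $m$ in Alice's $2m+1$ variables. Its matrices therefore have sign-rank at most $\binom{3m+1}{m}\le2^{3m+1}$. Negating rows and columns changes discrepancy by a factor of at most 4. By Theorem 1.5, every $\Omega$ with $d\ge2^{3m+1}$ has $\mathrm{Disc}_\Omega(N)\lesssim N^{-1/2+1/(4m+2)}$. This is the upper bound in Theorem 1.4.

### 4.1 A hard distribution

*Proof of Lemma 4.2.* Let $k$ be a positive integer. The rows are the pairs $(s,u)$ and the columns are the pairs $(t,v)$, where

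$$u,v\in\{0,\dots,k-1\}^r,\qquad s\in\{1,\dots,k\},\qquad t\in\{0,\dots,(r+1)k+m+1\}.$$

Put

$$\Psi_{(s,u),(t,v)}=\psi\big(s+\theta-t+\langle u,v\rangle/k\big),$$

with $\theta\in(0,1)$ chosen so that no entry vanishes. Then $A=\operatorname{sign}\Psi$ is an $\Omega_{r,m}$-matrix with $O(k^{r+1})$ rows and columns. The distribution proportional to $|\Psi|$ shows that

$$\mathrm{Disc}(A)\lesssim k^{r+1}\,\frac{\|\Psi\|}{\sum|\Psi|},\tag{4.2}$$

where $\|\Psi\|$ is the operator norm and the sum is over all entries.

*The denominator.* The function $w\mapsto\sum_{h=0}^m|\psi(w-h)|$ is continuous and positive on $[0,1]$, since $\psi$ has only $m$ zeros. For each $(s,u,v)$, the range of $t$ contains $\lfloor z\rfloor,\dots,\lfloor z\rfloor+m$, where $z=s+\theta+\langle u,v\rangle/k$. Hence $\sum|\Psi|\gtrsim k^{2r+1}$.

*The numerator.* Letting $s,t$ range over $\mathbb Z$ can only increase the norm, and gives a block Toeplitz operator. Let $E_\eta$ be the $k\times k$ matrix with entries $e(\eta pq/k)$, $0\le p,q<k$. By Poisson summation, the symbol of the operator at frequency $\xi$ is

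$$\sum_{\eta\in\xi+\mathbb Z}\widehat\psi(\eta)\,e(\eta\theta)\,E_\eta^{\otimes r},\qquad\text{where }|\widehat\psi(\eta)|=(2\pi|\eta|)^me^{-\pi\eta^2}.$$

The large sieve inequality [22] states that if numbers $\alpha_p$ are $\delta$-separated modulo 1, then the matrix $(e(\alpha_pq))_{p,\,0\le q<k}$ has squared norm at most $k+1/\delta$.

For $\eta\ne0$, group the rows of $E_\eta$ by the value of $\lfloor2|\eta|p/k\rfloor$. There are at most $2|\eta|+1$ groups. Within a group, the numbers $\eta p/k$ are $|\eta|/k$-separated modulo 1. Therefore

$$\|E_\eta\|^2\le k\,(2|\eta|+1)(1+1/|\eta|).$$

Since $m\ge r/2$, the zero of $\widehat\psi$ at the origin absorbs the factor $|\eta|^{-r/2}$. The Gaussian factor makes the sum converge uniformly in $\xi$. So $\|\Psi\|\lesssim k^{r/2}$.

By (4.2), $\mathrm{Disc}(A)\lesssim k^{-r/2}$. Take $k$ to be a small constant times $N^{1/(r+1)}$, and repeat rows and columns to reach size $N\times N$. ∎

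**Remark 4.3.** For $r=m=1$ we can take $\theta=1/(2k)$. The main term of (4.1) then has absolute value at least $\epsilon^2/(2k)$, and the error is $O(\epsilon^3k^3)$. With $\epsilon=k^{-5}$ we get $|P|\gtrsim k^{-11}$ on all pairs. Rounding the coordinates to $O(\log k)$ bits changes no sign. This proves the lower bound in Corollary 1.6.

## 5 Small tangent rank forces large discrepancy

We first prove Theorem 1.8(b). Put $\beta=(\kappa-1)/2$. Given a real matrix $B$, call an entry *bad* if $A_{x,y}B_{x,y}<1$.

**Lemma 5.1.** *For every $\epsilon>0$ there is a constant $C$ with the following property. For every $\Omega$-matrix $A$ on generic sets $X,Y$, and every real $k>0$, there is a matrix $B$ such that*

- *$A_{x,y}B_{x,y}\ge0$ for all $x,y$,*
- *$\gamma_2(B)\le Ck^{\beta+\epsilon}$, and*
- *each row has at most $|Y|/k$ bad entries.*

To deduce the theorem, let $E$ agree with $A$ on the bad entries and vanish elsewhere. Then $A_{x,y}(B+E)_{x,y}\ge1$ everywhere. By (G2),

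$$\gamma_2(B+E)\le Ck^{\beta+\epsilon}+\sqrt{N/k}.$$

Take $k=N^{1/\kappa}$ and apply (G1).

*Proof of Lemma 5.1.* For $k\le1$ take $B=0$. For $k>1$ we use induction on $\lceil\log_2k\rceil$.

**The partition.** A *stage* is a pair $l=(P,c)$, where $P$ is a mixed wall with a witness map of type $(i,j)$, and $0\le c\le\min(i,j)$. Let $J$ be the number of stages, and process them in order of increasing $c$. Stage $l$ uses a degree $D_l$, chosen below independently of $X$, $Y$ and $k$.

Fix $P$ and put $h=i+j+1$. We construct algebraic sets $\mathbb R^h=Z_0\supseteq Z_1\supseteq\cdots$ with $\dim Z_c\le h-c$. The complexity of $Z_c$ will be bounded in terms of the earlier degrees.

Given $Z_c$, set aside the boundedly many rows and columns that are not generic over its coefficients. Choose a linear map $\pi:\mathbb R^h\to\mathbb R^{h-c}$ that is finite-to-one on $Z_c$, as a general one is. By Lemma 3.1, the remaining $x$ and $y$ satisfy

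$$\dim\pi(\Lambda_P(x)\cap Z_c)\le i-c,\qquad\dim\pi(\Lambda'_P(y)\cap Z_c)\le j-c.$$

Apply Theorem 2.2 with degree $D_l$ to the second family, obtaining a polynomial $g$. The *cells* of this stage are the sets $Z_c\cap\pi^{-1}(O)$, where $O$ is a component of $\{g\ne0\}$. Put $Z_{c+1}=Z_c\cap\{g\circ\pi=0\}$. Its dimension is at most $h-c-1$, because $\pi$ is finite-to-one on $Z_c$.

For a cell $\sigma$, let $X_\sigma$ consist of the remaining rows with $\Lambda_P(x)\cap\sigma\ne\emptyset$, and define $Y_\sigma$ similarly. Theorem 2.2 gives a constant $K_l\geq 1$, depending on the earlier degrees but not on $D_l$, such that for the cells of stage $l$:

1. $|Y_\sigma|\le K_l|Y|D_l^{-i-1}$;
2. each row lies in at most $K_lD_l^{\,i}$ of the sets $X_\sigma$;
3. each column lies in at most $K_lD_l^{\,j}$ of the sets $Y_\sigma$.

After the last stage for $P$, the leftover set has codimension greater than $\min(i,j)$. Set aside the rows and columns that are not generic over its coefficients. By Lemma 3.1, the leftover set is missed by all remaining $\Lambda_P(x)$ or by all remaining $\Lambda'_P(y)$.

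**Pairs that share no cell.** Group the remaining rows by the cells and leftover sets that their witness sets meet. Do the same for the columns. There are boundedly many groups.

Suppose a row group and a column group share no cell. They share no leftover set either. So Lemma 3.2 applies, with $S_P$ the union of the parts met by the row group, and the corresponding submatrix has boundedly many distinct rows.

Let $B_0$ agree with $A$ on these submatrices and on all rows and columns that were set aside, and vanish elsewhere. By (G2), $\gamma_2(B_0)\le C_0$, where $C_0$ depends only on $\Omega$, the witness maps and the degrees. We take $C=2C_0$.

**Pairs that share a cell.** Put $k_l=JK_l^2k/D_l$. Choose $D_l$ so large that

$$JK_l^2/D_l\le\tfrac12\qquad\text{and}\qquad K_l(JK_l^2)^{\beta+\epsilon}D_l^{-\epsilon}\le\tfrac1{2J}.$$

This choice does not depend on $C$. Since $k_l\le k/2$, we may apply the induction hypothesis to each $X_\sigma\times Y_\sigma$ of stage $l$, with parameter $k_l$. Extend the resulting matrices by zero, and let $B_l$ be their sum. By (G3), properties 2 and 3, and $(i+j)/2\le\beta$,

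$$\gamma_2(B_l)\le K_lD_l^{\beta}\cdot Ck_l^{\beta+\epsilon}\le\frac{C}{2J}\,k^{\beta+\epsilon}.$$

Hence $B=B_0+\sum_lB_l$ has $\gamma_2(B)\le Ck^{\beta+\epsilon}$.

Every summand agrees weakly in sign with $A$, so overlaps between cells do no harm. A bad entry of $B$ lies outside the support of $B_0$. It therefore lies in some $X_\sigma\times Y_\sigma$, and is bad for the matrix of that cell. By properties 1 and 2, the number of bad entries in a row is at most

$$\sum_lK_lD_l^{\,i}\cdot\frac{K_l|Y|D_l^{-i-1}}{k_l}=\frac{|Y|}{k}.$$

This completes the induction. ∎

### 5.1 Construction of witness maps

It remains to prove Theorem 1.8(a). Let $P$ be a mixed wall, and let $p_0$ be a regular wall point, of rank $r+2\le d$. We work on the manifold $\Sigma=\{P=0\}$ near $p_0$, where this rank is constant. Translate $p_0$ to the origin.

**A foliation of codimension $2r+1$.** On $\Sigma$ consider the form $\omega=\sum_hP_{x_h}\mathrm dx_h$. Its kernel is the hyperplane field $\mathcal H=P_x^\perp\oplus P_y^\perp$, and

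$$\mathrm d\omega=\sum_{h,h'}P_{x_hy_{h'}}\,\mathrm dy_{h'}\wedge\mathrm dx_h.$$

Let $\mathcal K_1\subseteq P_x^\perp$ and $\mathcal K_2\subseteq P_y^\perp$ be the left and right kernels of the bilinear form in (2.1). They have dimensions $a-1-r$ and $b-1-r$. Their sum $\mathcal K$ is the radical of $\mathrm d\omega$ on $\mathcal H$, and has codimension $2r+1$ in the tangent space of $\Sigma$.

For sections $V,V'$ of $\mathcal H$ we have $\mathrm d\omega(V,V')=-\omega([V,V'])$. So the sections of $\mathcal K$ are exactly the sections $V$ of $\mathcal H$ with $[V,\mathcal H]\subseteq\mathcal H$. By the Jacobi identity they are closed under brackets. By the Frobenius theorem, $\mathcal K$ is tangent to a foliation. This is the classical foliation by Cauchy characteristics.

**The leaves are algebraic.** Consider the rational maps $\Phi_1=(y,[P_y])$ and $\Phi_2=(x,[P_x])$ on $\Sigma$, where brackets denote points of projective space. A tangent vector $(\dot x,\dot y)$ is killed by $\mathrm d\Phi_2$ exactly when $\dot x=0$ and $P_{xy}\dot y$ is a multiple of $P_x$. Thus $\ker\mathrm d\Phi_2=\mathcal K_2$. Likewise $\ker\mathrm d\Phi_1=\mathcal K_1$.

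Choose a set $x''$ of $a-1-r$ of Alice's coordinates that restricts to a coordinate system on $\mathcal K_1(p_0)$. Choose $y''$ similarly for $\mathcal K_2(p_0)$. By the constant rank theorem, each $p$ near $p_0$ can be moved along its fiber of $\Phi_1$ to a unique nearby point $\rho_1(p)$ with $x''=0$. This move leaves $y$ unchanged. Define $\rho_2$ in the same way from $\Phi_2$ and $y''$. It leaves $x$ unchanged.

Both maps are analytic and semialgebraic, and both move points within leaves of $\mathcal K$. The slice $\{x''=y''=0\}$ of $\Sigma$ has dimension $2r+1$ and is transversal to $\mathcal K$. Hence $\rho=\rho_2\circ\rho_1$ is the local projection onto this slice along the leaves. In particular, the coordinates of $\rho$ are constant on leaves, and $2r+1$ of them are algebraically independent.

**From algebraic to rational functions.** Let $\mathbb K$ be the fraction field of $\mathbb R[x,y]/(P)$. It embeds in the field of meromorphic germs on $\Sigma$ at $p_0$. Since $\mathcal K=\ker\mathrm d\Phi_1+\ker\mathrm d\Phi_2$, it is generically spanned by vector fields with coefficients in $\mathbb K$. Let $\mathbb K_0\subseteq\mathbb K$ be the subfield that they annihilate.

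A coordinate $f$ of $\rho$ is analytic and semialgebraic, so it is algebraic over $\mathbb K$. Let

$$f^q+c_1f^{q-1}+\dots+c_q=0$$

be its minimal equation. Apply one of the vector fields $V$ above. Since $Vf=0$, we get an equation of lower degree with coefficients $Vc_1,\dots,Vc_q$, which must therefore all vanish. So $f$ is algebraic over $\mathbb K_0$.

It follows that $\mathbb K_0$ contains algebraically independent elements $\tau_1,\dots,\tau_{2r+1}$. Let $\tau$ be the rational map with these coordinates. By independence, there is a polynomial $G$ not divisible by $P$ such that on $W=\{P=0,\ G\ne0\}$ the map $\tau$ is defined, $\nabla P\ne0$, and $\mathrm d\tau$ has rank $2r+1$.

Near $p_0$, the differential $\mathrm d(x,\tau)$ kills $\mathcal K_2$, so its rank is at most

$$(a+b-1)-(b-1-r)=a+r.$$

Likewise $\mathrm d(y,\tau)$ has rank at most $b+r$. These bounds express the vanishing of rational functions on an open piece of $\Sigma$, so they hold on all of $W$. Thus $\tau$ is a witness map of type $(r,r)$. ∎
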